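# Few Equilibria Suffice: Finite-Sample Bounds for Mean-Field Games without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the cost of learning a Nash equilibrium of a smooth stationary Mean-Field Game (MFG) is controlled by a count of equilibria. Restart a fraction of the agents from a random law that depends slightly on their state. Let $\mathcal N$ be the expected number of equilibria of the restarted game, maximized over that fraction. Our algorithm finds an $\varepsilon$-equilibrium of the original game from $\widetilde O(\mathcal N/\varepsilon^3)$ interactions in the $\nu$-restart model, up to a factor polynomial in the model parameters. It needs no monotonicity, contraction or potential, and no knowledge of $\mathcal N$. In particular, uniqueness under restarts alone implies polynomial sample complexity. The monotonicity condition behind the $\widetilde O(1/\varepsilon^6)$ bound of Ocello et al. (2025) is a special case of $\mathcal N=1$. We also prove that the linear dependence on $\mathcal N$ is optimal, and that uniqueness under state-independent restarts is compatible with exponential sample complexity.

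## 1. Introduction

A Mean-Field Game (MFG) replaces a large population of identical agents by one agent who reacts to the distribution of the others (Huang et al., 2006; Lasry & Lions, 2007). This removes the dependence on the number of agents, but the remaining problem is still hard. For stationary games with Lipschitz data it is PPAD-complete (Yardim et al., 2024). Finite-sample guarantees therefore rest on structural assumptions.

Ocello et al. (2025) prove such a guarantee for MF-TRPO, which alternates policy optimization with damped steps of a population operator $\Phi$. They assume that

$$\langle\mu-\mu',\Phi(\mu)-\Phi(\mu')\rangle\le C_{\rm op}\|\mu-\mu'\|_2^2\tag{1}$$

with $C_{\rm op}<1$, and obtain an $\varepsilon$-equilibrium from $\widetilde O(1/\varepsilon^6)$ interactions. Like contraction and strict Lasry–Lions monotonicity, (1) makes the equilibrium unique and also makes a particular iteration move towards it. We ask whether this second property is needed, and what learning costs when there are several equilibria.

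Uniqueness in the given game is not enough for efficient learning. The answer changes if one counts the solutions of

$$\mu=\alpha\,\mu Q+(1-\alpha)\,\Phi(\mu).\tag{2}$$

These are the equilibria of a *restarted game*, in which an agent in state $s$ is replaced with probability $\alpha$ by a newcomer with law $Q(s,\cdot)$. We prove that if the restarted games have at most $K$ equilibria, even just on average over $Q$, then the original game can be learned at a cost of $K$ times a polynomial. Its equilibria may be unstable or degenerate.

**Related works.** Most guarantees assume contraction (Guo et al., 2019; Cui & Koeppl, 2021; Yardim et al., 2023; Akbas et al., 2026) or monotonicity (Perrin et al., 2020; Geist et al., 2022; Aydın et al., 2026). Zeng et al. (2025) allow several equilibria under a herding inequality. To our knowledge, no earlier bound is stated in terms of the number of equilibria.

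Our algorithm is a homotopy method (Eaves, 1972; Kellogg et al., 1976; Chow et al., 1978). The idea of averaging the cost of a homotopy over random data comes from work on polynomial systems (Shub & Smale, 1994; Beltrán & Pardo, 2011). The closest work is the smoothed analysis of Attias et al. (2025), who obtain running time $e^{O(n)}/\varepsilon$ for randomly perturbed smooth maps of the $n$-dimensional ball. Our bound concerns the unperturbed map, and replaces the exponential factor by a number of fixed points.

Our main step bounds approximate solutions by exact ones through an integral of Kac–Rice type. Huang & Sellke (2023) make such a comparison at exponential scale for spin glasses. We need one for an arbitrary smooth map, and ours loses only a constant factor. Our lower bound uses the hidden-path idea of Hirsch et al. (1989); see also Hubáček & Yogev (2017).

**Contributions.**

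1. `Exact MF-Sweep` finds an approximate fixed point of any smooth map of the simplex with $\mathcal N$ times polynomially many evaluations, even under small adversarial errors (Theorem 4.1).
2. `Sample-Based MF-Sweep` learns an $\varepsilon$-equilibrium from $\widetilde O(\mathcal N/\varepsilon^3)$ interactions (Theorem 5.1). This covers games on which the MF-TRPO update cannot converge, and games that are monotone only after fixing a few unknown statistics of the population.
3. The factor $\mathcal N$ cannot be replaced by a smaller power of $\mathcal N$, or by a count that uses only state-independent restarts (Theorem 6.1).

## 2. Framework

**Notations.** Let $\mathcal S=\{0,\dots,n\}$ with $n\ge1$, and let $\mathcal A$ be finite. We identify $\mu\in\mathcal P(\mathcal S)$ with $x=(\mu(1),\dots,\mu(n))$ in $D=\{x\ge0:\sum_ix_i\le1\}$. The sup norm is written $|\cdot|$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of a measure use all $n+1$ masses. Thus $|v|\le\|v\|_2\le\|v\|_1\le2n|v|$ when $v$ has total mass zero.

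**Problem formulation.** We use the model of Ocello et al. (2025). The data are rewards $r(s,a,\mu)\in[0,1]$, transitions $P(\cdot|s,a,\mu)$, a discount $\gamma\in[0,1)$ and an entropy weight $\eta\in(0,1]$. Against a fixed population $\mu$, a policy $\pi$ started from a law $\lambda$ earns

$$J(\pi,\mu,\lambda)=\mathbb E\sum_{t\ge0}\gamma^t\big[r(s_t,a_t,\mu)-\eta\log\pi(a_t|s_t)\big].$$

Let $\pi_\mu$ be the unique policy that is optimal from every state. Let $P^\pi_\mu$ be the transition matrix under $\pi$, and $\lambda_{\pi,\mu}$ its stationary law. For a fixed integer $M\ge1$, the population operator is

$$\Phi(\mu)=\mu\,(P_\mu^{\pi_\mu})^M.$$

**Interactions with the environment.** A *reset* draws a state from a known law $\nu$. A *step* takes an action and a population $\mu$. It returns the next state and an unbiased reward in $[0,1]$.

**Nash equilibrium and exploitability.** A Mean-Field Nash Equilibrium (MFNE) is a pair $(\pi_\mu,\mu)$ with $\mu=\mu P_\mu^{\pi_\mu}$. A pair $(\pi,\mu)$ is an $\varepsilon$-MFNE if

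$$\phi(\pi,\mu):=\max_{\pi'}J(\pi',\lambda_{\pi,\mu},\lambda_{\pi,\mu})-J(\pi,\lambda_{\pi,\mu},\lambda_{\pi,\mu})\le\varepsilon .$$

**Restarted games.** Let $N(\alpha,Q)$ be the number of solutions of (2). For $g\in[-\rho,\rho]^n$ and $G\in[-\rho,\rho]^{n\times n}$, set

$$Q(0,s')=\nu(s')+g_{s'},\qquad Q(s,s')=\nu(s')+g_{s'}+G_{s's}\qquad(s,s'\ge1),$$

and choose column $0$ so that the rows sum to one. In coordinates, $\mu Q=\nu+g+Gx$. Call this box of matrices $\mathcal Q_\rho$. We always take $0<\rho\le\nu_{\min}/(8n)$, where $\nu_{\min}=\min_s\nu(s)$. Every entry of every $Q\in\mathcal Q_{2\rho}$ is then at least $\nu_{\min}/2$.

**Definition 2.1.** For $\alpha_*\in(0,1)$, the *equilibrium count* is

$$\mathcal N=\mathcal N(\alpha_*,\rho)=\sup_{\alpha\in[\alpha_*,1]}\ \mathbb E_{Q\sim{\rm Unif}(\mathcal Q_\rho)}\,N(\alpha,Q).$$

Brouwer's theorem gives $\mathcal N\ge1$. For smooth $\Phi$, formula (6) below shows that $\mathcal N$ is finite, even when the original game has a continuum of equilibria.

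## 3. Assumptions

**A-1.** The functions $r(s,a,\cdot)$ and $P(s'|s,a,\cdot)$ are $C^2$ on $D$, with first and second partial derivatives bounded by $L$.

**A-2.** There is an integer $t_{\rm mix}$ such that $\|(\lambda-\lambda')(P_\mu^{\pi_\mu})^{t_{\rm mix}}\|_1\le\frac12\|\lambda-\lambda'\|_1$ for all $\lambda,\lambda',\mu\in\mathcal P(\mathcal S)$.

**A-3.** $\nu_{\min}>0$.

A-1 is stronger than the Lipschitz assumption of Ocello et al. (see Remark 5.3). A-2 is their geometric mixing condition. It makes $\lambda_{\pi,\mu}$ unique for every policy with full support, and it identifies the MFNE with the fixed points of $\Phi$. A-3 is equivalent to their concentrability condition, because a discounted occupation measure started at $s$ gives $s$ mass at least $1-\gamma$.

Throughout, $C$ and $C_0$ denote quantities bounded by universal polynomials in

$$|\mathcal S|,\ |\mathcal A|,\ L,\ M,\ t_{\rm mix},\ 1/\eta,\ 1/(1-\gamma),\ 1/\nu_{\min},\ 1/\rho.$$

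The value of $C$ may change from line to line. The learner knows bounds on these parameters.

For $\Lambda\ge1$, we call a $C^1$ map $\Phi:D\to D$ *$\Lambda$-smooth* if

$$|\Phi'(x)v|\le\Lambda|v|,\qquad|\Phi(y)-T_x(y)|\le\Lambda|y-x|^2,$$

where $T_x(y)=\Phi(x)+\Phi'(x)(y-x)$.

**Proposition 3.1.** *Under A-1, the population operator is $\Lambda$-smooth with $\Lambda\le C$, and $\mu\mapsto\log\pi_\mu$ is $C$-Lipschitz.*

The main theorem needs no further assumption. The next two results bound $\mathcal N$ for any $\Lambda$-smooth map. The first shows that only well-separated equilibria matter.

**Proposition 3.2.** *There is $\varrho>0$, with $1/\varrho\le{\rm poly}(n,\Lambda,1/\rho,1/\alpha_*)$, for which the following holds. Suppose that for all $\alpha\in[\alpha_*,1]$ and $Q\in\mathcal Q_{2\rho}$, every set of solutions of (2) at pairwise distances at least $\varrho$ has at most $K$ elements. Then $\mathcal N\le9K$.*

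**Proposition 3.3.** *Put $R(x)=x-\Phi(x)$. Suppose there are $c\in(0,1]$ and a linear map $W:\mathbb R^n\to\mathbb R^k$ such that*

$$|x-x'+t(R(x)-R(x'))|\ge c\,|x-x'|\quad\text{whenever }t\ge0\text{ and }Wx=Wx'.\tag{3}$$

*Let $\rho\le c/(4n)$. If $k=0$, then $\mathcal N=1$. If $k\ge1$, then $\mathcal N\le{\rm poly}(n,\Lambda,1/\rho,1/\alpha_*)^k$.*

Appendix D.3 verifies (3) in the following cases.

- Condition (1) holds with $C_{\rm op}\le1$, or $\Phi$ is nonexpansive in total variation. Here $k=0$.
- One of these properties holds only for populations that agree on $k$ statistics $Wx$. The dependence on those statistics can be any smooth one, including coordination and herding.
- In the discounted occupation-measure formulation, Lasry–Lions monotonicity holds for populations that agree on $k$ statistics.

It also gives a game with $k=0$ on which the MF-TRPO update cannot converge to the equilibrium, whatever $M$ and the step sizes.

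## 4. Exact algorithm: `Exact MF-Sweep`

At $\alpha=1$, equation (2) is linear. A connected set of solutions joins its solution to the level $\alpha=\alpha_*$, but this set may fold or nearly branch. We explore it by breadth-first search on a grid of fixed resolution, so the accuracy required of $\Phi$ does not depend on how complicated the set is.

Set

$$p=n^2+n,\quad w=\frac{\rho}{2(p+1)},\quad h=\frac{w\alpha_*}{6n^3\Lambda},\quad\zeta=\frac{\Lambda h^2}4,\quad m=\lceil1/\zeta\rceil,\tag{4}$$

and $\alpha_j=1-j(1-\alpha_*)/m$. Given an offset $o$, a *cell* $(j,x)$ is a box

$$[\alpha_j,\alpha_{j-1}]\times B_x,\qquad B_x=x+[-h/2,h/2]^n,$$

with $1\le j\le m$, $x\in o+h\mathbb Z^n$ and $B_x\subset D$. For a map $U$, write

$$H_\alpha^U(y)=y-\alpha(\nu+g+Gy)-(1-\alpha)U(y).$$

> **Algorithm 1: `Exact MF-Sweep`**
>
> 1. Draw $Q$ uniformly from $\mathcal Q_{\rho-2w}$ and, independently, $o$ uniformly from $[0,h)^n$.
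> 2. Put in a queue one cell containing the point $(1,(I-G)^{-1}(\nu+g))$.
> 3. Remove a cell $(j,x)$ from the queue. Evaluate $\Phi$ at $x$ and at $x+\frac h2e_i$ for $i=1,\dots,n$. Let $\widehat T$ be the affine interpolant of these values.
> 4. By linear programming, find $y\in B_x$ minimizing $|H_{\alpha_j}^{\widehat T}(y)|$ up to an error $n\zeta$. Call the cell *open* if $|H_{\alpha_j}^{\widehat T}(y)|\le7n\zeta$.
> 5. If the cell is open and $j=m$, output $y$. If it is open and $j<m$, enqueue the cells that share a facet with it and have never been enqueued. Return to step 3.

**Theorem 4.1.** *Let $\Phi:D\to D$ be $\Lambda$-smooth. There is a random variable $X$, depending only on $(Q,o)$, with*

$$\mathbb E X=O\!\left(\frac{n^{12}\Lambda}{\rho^2\alpha_*^2}\;\mathcal N(\alpha_*,\rho)\right),$$

*for which the following holds. If every evaluation of $\Phi$ has error at most $\zeta$, then Algorithm 1 stops after at most $X$ evaluations, and its output satisfies $|y-\Phi(y)|\le2\alpha_*$. The errors may be adversarial.*

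The search visits approximate solutions, whereas $\mathcal N$ counts exact ones. The next result says that averaging over $Q$ closes this gap. Call $x\in D$ *marked at $\alpha$* if $\min_{y\in B_x}|H_\alpha^{T_x}(y)|\le12n\zeta$.

**Proposition 4.2.** *For every $\alpha\in[\alpha_*,1]$, with $(Q,o)$ drawn as in Algorithm 1, the expected number of points of $o+h\mathbb Z^n$ marked at $\alpha$ is at most $e^2\mathcal N$.*

Both results are proved in Appendix A.

## 5. Stochastic approximation: `Sample-Based MF-Sweep`

Algorithm 1 tolerates errors, so it suffices to estimate $\Phi$ at the populations it requests.

> **Algorithm 2: `Sample-Based MF-Sweep`**
>
> 1. Run $\lceil\log_2(2/\delta)\rceil$ independent copies of Algorithm 1, serving their evaluation requests in turn.
> 2. To serve the $i$-th request overall, at $\mu$, repeat $\lceil C\zeta^{-2}\log(8i^2/\delta)\rceil$ times: reset, then step with a uniform action and population $\mu$. Solve the empirical regularized MDP $(\hat r,\widehat P)$ by soft value iteration. With the resulting policy $\hat\pi$, return $\mu(\widehat P^{\hat\pi})^M$.
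> 3. When one copy outputs a population $\hat\mu$, apply step 2 once more at $\hat\mu$ and output $(\hat\pi,\hat\mu)$.

**Theorem 5.1.** *Suppose that A-1, A-2 and A-3 hold, and fix $\varepsilon,\delta\in(0,1)$. Take $\alpha_*=\sqrt\varepsilon/C_0$ for a suitable $C_0$, and put $\mathcal N=\mathcal N(\alpha_*,\rho)$. With probability at least $1-\delta$, Algorithm 2 stops after at most*

$$C\,\frac{\mathcal N}{\varepsilon^3}\,\log^2\frac{C\mathcal N}{\varepsilon\delta}$$

*interactions, and its output satisfies*

$$\phi(\hat\pi,\hat\mu)\le\varepsilon,\qquad\|\hat\mu-\lambda_{\hat\pi,\hat\mu}\|_1^2\le\varepsilon.$$

The proof is in Appendix B. Apart from sampling, each cell costs one linear program and $n+1$ regularized MDP solutions. The computation is therefore also $\widetilde O(\mathcal N)$ times a polynomial.

**Corollary 5.2.** *Suppose that A-1, A-2 and A-3 hold. With high probability, an $\varepsilon$-MFNE can be learned from:*

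1. *$\widetilde O(CK/\varepsilon^3)$ interactions, if $N(\alpha,Q)\le K$ for all $\alpha\in(0,1]$ and $Q\in\mathcal Q_\rho$;*
2. *$\widetilde O(C/\varepsilon^3)$ interactions, if (1) holds with $C_{\rm op}\le1$;*
3. *$(C/\varepsilon)^{O(k+1)}$ interactions, if (3) holds and $\rho\le c/(4n)$.*

*The algorithm is given none of $K$, $k$ and $W$.*

This follows from Theorem 5.1 and Proposition 3.3.

**Remark 5.3.** If $r$ and $P$ are only $L$-Lipschitz, feed the simulator $(1-\beta)\mu+\beta U$ in place of $\mu$, where $U$ has a smooth product density on a cube of side $1/n$ in $D$. The averaged model has derivatives bounded by ${\rm poly}(n,1/\beta)$. By Lemma D.1, its population operator is within $C\beta$ of $\Phi$. Take $\beta=\alpha_*/C$ and perform step 3 on the original game. Theorem 5.1 then holds with a larger power of $1/\varepsilon$, and with $\mathcal N$ counted in the averaged game.

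## 6. Lower bound

One family of games shows that the factor $\mathcal N$ is needed, and that the restarts must depend on the state.

**Theorem 6.1.** *There is an absolute constant $c_0$ with the following property. For all $k\ge12$, $\gamma$ and $M$, there is a family of games with $|\mathcal S|=|\mathcal A|=3k+2$, uniform $\nu$, $\eta=1/2$, $t_{\rm mix}=1$, $L\le k^{c_0}$ and population-independent transitions, such that for every $\rho\le k^{-c_0}$:*

1. *Each game has a unique MFNE. Moreover, $N(\alpha,Q)=1$ for all $\alpha\in[0,1]$ and all $Q\in\mathcal Q_\rho$ with identical rows.*
2. *Each game satisfies $\mathcal N(\alpha_*,\rho)\le2^k\,(k/(\rho\alpha_*))^{c_0}$.*
3. *Any randomized algorithm using at most $2^k/1000$ interactions returns a $k^{-c_0}$-MFNE with probability less than $1/100$ on some game of the family.*

Take $\rho=\varepsilon=k^{-c_0}$. Parts 2 and 3 show that $\mathcal N$ in Theorem 5.1 cannot be replaced by $\mathcal N^{1-\theta}$ for any $\theta>0$, however large the polynomial in the other parameters. Parts 1 and 3 show that the theorem fails if $G$ is omitted from Definition 2.1. The proof is in Appendix C.

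## 7. Conclusion

A smooth, uniformly mixing MFG can be hard to learn only if its restarted versions have many equilibria. Monotonicity is one way to keep this number small, and the number alone suffices for a finite-sample guarantee.

Our polynomial factor has high degree, and we do not claim that the exponent $3$ is optimal. A large $\mathcal N$ does not imply that a particular game is hard. We leave open whether Theorem 5.1 holds for Lipschitz games without averaging the model.

## References

- Akbas, G., Saldi, N., Anahtarci, B., Kariksiz, C. D. Entropy-regularized mean-field games with average-reward criterion: span-seminorm contractions and model-free learning. arXiv:2610.15871, 2026.
- Attias, I., Dagan, Y., Daskalakis, C., Yao, R., Zampetakis, M. Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method. arXiv:2501.10884, 2025.
- Aydın, U., Başar, T., Saldi, N. Monotone inclusion approach to weakly monotone discrete-time finite-horizon mean-field games. arXiv:2608.15079, 2026.
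- Beltrán, C., Pardo, L. M. Fast linear homotopy to find approximate zeros of polynomial systems. *Found. Comput. Math.*, 2011.
- Browder, F. E. On continuity of fixed points under deformations of continuous mappings. *Summa Brasil. Math.*, 1960.
- Chow, S.-N., Mallet-Paret, J., Yorke, J. A. Finding zeroes of maps: homotopy methods that are constructive with probability one. *Math. Comp.*, 1978.
- Cui, K., Koeppl, H. Approximately solving mean field games via entropy-regularized deep reinforcement learning. *AISTATS*, 2021.
- Eaves, B. C. Homotopies for computation of fixed points. *Math. Program.*, 1972.
- Federer, H. *Geometric Measure Theory*. Springer, 1969.
- Geist, M., et al. Concave utility reinforcement learning: the mean-field game viewpoint. *AAMAS*, 2022.
- Guo, X., Hu, A., Xu, R., Zhang, J. Learning mean-field games. *NeurIPS*, 2019.
- Hirsch, M. D., Papadimitriou, C. H., Vavasis, S. A. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
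- Huang, B., Sellke, M. Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677, 2023.
- Huang, M., Malhamé, R. P., Caines, P. E. Large population stochastic dynamic games. *Commun. Inf. Syst.*, 2006.
- Hubáček, P., Yogev, E. Hardness of continuous local search. *SODA*, 2017.
- Kellogg, R. B., Li, T.-Y., Yorke, J. A. A constructive proof of the Brouwer fixed-point theorem and computational results. *SIAM J. Numer. Anal.*, 1976.
- Lasry, J.-M., Lions, P.-L. Mean field games. *Jpn. J. Math.*, 2007.
- Ocello, A., Tiapkin, D., Mancini, L., Laurière, M., Moulines, E. Finite-sample convergence bounds for trust region policy optimization in mean-field games. arXiv:2505.22781, 2025.
- Perrin, S., et al. Fictitious play for mean field games. *NeurIPS*, 2020.
- Shephard, G. C. Combinatorial properties of associated zonotopes. *Canad. J. Math.*, 1974.
- Shub, M., Smale, S. Complexity of Bezout's theorem V: polynomial time. *Theoret. Comput. Sci.*, 1994.
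- Yardim, B., Cayci, S., Geist, M., He, N. Policy mirror ascent for efficient and independent learning in mean field games. *ICML*, 2023.
- Yardim, B., Goldman, A., He, N. When is mean-field reinforcement learning tractable and relevant? *AAMAS*, 2024.
- Zeng, S., Bhatt, S., Koppel, A., Ganesh, S. Learning in herding mean field games. *AISTATS*, 2025.

# Appendix

Appendices A and B analyze the two algorithms. Appendix C proves the lower bound, and Appendix D proves the results of Section 3.

## A. Exact algorithm

We use three classical facts.

- **Area formula** (Federer, 1969, §3.2.3). If $f$ is Lipschitz from a measurable set $B\subset\mathbb R^n$ to $\mathbb R^n$, then $\int_B|\det f'|=\int\#\{x\in B:f(x)=g\}\,dg$.
- **Zonotope volume** (Shephard, 1974). A Minkowski sum of segments $[0,z_i]\subset\mathbb R^n$ has volume $\sum_{|I|=n}|\det(z_i)_{i\in I}|$.
- **Browder's theorem** (1960). If $U:[\alpha_*,1]\times D\to D$ is continuous, then $\{(\alpha,x):U(\alpha,x)=x\}$ has a connected subset that projects onto $[\alpha_*,1]$.

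### A.1. Counting equilibria with determinants

Fix $\alpha\in[\alpha_*,1]$. Equation (2) reads $f(x,G)=g$, where

$$f(x,G)=\frac{x-(1-\alpha)\Phi(x)}{\alpha}-\nu-Gx.$$

Let $A=A(x,G)=\alpha^{-1}(I-(1-\alpha)\Phi'(x))-G$ be the derivative of $f$ in $x$. For $Q\in\mathcal Q_{2\rho}$,

$$|Av|\le\frac{3\Lambda}{\alpha}|v|,\qquad|f(y,G)-f(x,G)-A(y-x)|\le\frac\Lambda\alpha|y-x|^2.\tag{5}$$

For $\sigma\le2\rho$, put $\mathcal G_\sigma(x)=\{G\in[-\sigma,\sigma]^{n\times n}:|f(x,G)|\le\sigma\}$. The area formula and Fubini's theorem give

$$Z(\sigma):=\int_D\int_{\mathcal G_\sigma(x)}|\det A|\,dG\,dx=(2\sigma)^p\,\mathbb E_{Q\sim{\rm Unif}(\mathcal Q_\sigma)}N(\alpha,Q).\tag{6}$$

Let $\mathsf m_k(A)$ be the sum of the absolute values of the minors obtained by deleting $k$ rows and $k$ columns of $A$, with $\mathsf m_n=1$.

**Lemma A.1.** *For $x\in D$, $\sigma,t>0$ and $0\le k\le n$,*

$$\int_{\mathcal G_\sigma(x)}\mathsf m_k(A)\,dG\le\binom nk^2t^{-k}\int_{\mathcal G_{\sigma+t}(x)}|\det A|\,dG.$$

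*Proof.* Consider the minor that deletes rows $i_1,\dots,i_k$ and columns $j_1,\dots,j_k$. For $\tau\in\{\pm1\}^k$, put $G^\tau=G+t\sum_l\tau_le_{i_l}e_{j_l}^\top$. The determinant is affine in each of the $k$ modified entries, and the coefficient of their product is this minor up to sign. Hence

$$t^k\,|\text{minor}|=\Big|2^{-k}\sum_\tau\tau_1\cdots\tau_k\det A(x,G^\tau)\Big|\le2^{-k}\sum_\tau|\det A(x,G^\tau)|.$$

Each row changes in at most one entry, and $|x|\le1$. So the translation $G\mapsto G^\tau$ maps $\mathcal G_\sigma(x)$ into $\mathcal G_{\sigma+t}(x)$. Integrate, and sum over the $\binom nk^2$ minors. ∎

**Proof of Proposition 4.2.** Put $\rho'=\rho-2w=\rho p/(p+1)$ and $h'=hw/n^2$. By (4), $12n\zeta=\alpha_*h'/2$. Also

$$H^{T_x}_\alpha(y)=\alpha\,\big(f(x,G)+A(y-x)-g\big).$$

Thus, if $x$ is marked, then $g-f(x,G)$ belongs to the zonotope

$$Y=A[-h/2,h/2]^n+[-h'/2,h'/2]^n,\qquad{\rm vol}(Y)=\sum_{k=0}^nh^{n-k}(h')^k\,\mathsf m_k(A).$$

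By (4) and (5), $Y\subset[-w,w]^n$. Since $|g|\le\rho'$, a marked $x$ has $G\in\mathcal G_{\rho'+w}(x)$.

Averaging over $o$ turns a sum over the lattice into $h^{-n}\int dx$. Integrating first over $g$, the expected number of marked points is therefore at most

$$\frac1{h^n(2\rho')^p}\int_D\int_{\mathcal G_{\rho'+w}(x)}{\rm vol}(Y)\,dG\,dx\le\frac{Z(\rho)}{(2\rho')^p}\sum_{k=0}^n\binom nk^2\Big(\frac{h'}{hw}\Big)^k,$$

where we used Lemma A.1 with $t=w$. The last sum is at most $\sum_k1/k!\le e$. By (6), $Z(\rho)/(2\rho')^p\le(1+1/p)^p\mathcal N\le e\mathcal N$. ∎

### A.2. Proof of Theorem 4.1

**Step 1: the test.** The affine map $\widehat T-T_x$ has norm at most $\zeta$ at $x$, and at most $2\zeta$ at the other interpolation nodes. Hence, on $B_x$,

$$|\widehat T-T_x|\le(3n+1)\zeta\le4n\zeta,\qquad|\widehat T-\Phi|\le5n\zeta.$$

It follows that the center of an open cell $(j,x)$ is marked at $\alpha_j$.

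Conversely, suppose that the cell contains a solution $(\alpha,y)$ of (2). Since $|\alpha-\alpha_j|\le\zeta$, we have $|H^\Phi_{\alpha_j}(y)|\le\zeta$, and so $|H^{\widehat T}_{\alpha_j}(y)|\le6n\zeta$. The cell is therefore declared open if it is tested.

**Step 2: termination.** Let $\Gamma$ be the connected set of solutions given by Browder's theorem. At $\alpha=1$ the solution is unique, because $G$ has operator norm less than $1$. So the initial cell meets $\Gamma$.

Every solution gives each state mass at least $\alpha_*\nu_{\min}/2\ge nh$. Thus every lattice cube containing a solution lies in $D$. The cells containing a given point of $\Gamma$ then form a rectangular block of the grid, which is connected through facets.

Finitely many closed cells cover the connected set $\Gamma$. It follows that the cells meeting $\Gamma$ are connected through facets. They all pass the test, and one of them has $j=m$. Hence the algorithm produces an output $y$, and

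$$|y-\Phi(y)|\le|H_{\alpha_*}^\Phi(y)|+\alpha_*\le12n\zeta+\alpha_*\le2\alpha_*.$$

**Step 3: cost.** Let $X_0\ge1$ be the number of cells $(j,x)$ with $x$ marked at $\alpha_j$. An open cell has at most $2n+2$ neighbors, and a test uses $n+1$ evaluations. We may therefore take $X=(n+1)(2n+3)X_0$. Proposition 4.2 gives $\mathbb EX_0\le e^2m\mathcal N$, and (4) gives $m=O(n^{10}\Lambda/(\rho\alpha_*)^2)$. ∎

## B. Model-free algorithm

We use the identity

$$J(\pi_\mu,\mu,\lambda)-J(\pi,\mu,\lambda)=\eta\,\mathbb E_\pi\sum_{t\ge0}\gamma^t\,{\rm KL}\big(\pi(\cdot|s_t)\,\|\,\pi_\mu(\cdot|s_t)\big).\tag{7}$$

It follows by telescoping from the soft Bellman equation $\eta\log\pi_\mu=r+\gamma PV-V$.

**Proof of Theorem 5.1.**

**Step 1: estimation.** In each repetition, every state-action pair is sampled with probability at least $\nu_{\min}/|\mathcal A|$. Apply the Chernoff bound to the visit counts and Hoeffding's inequality to the entries of $(\hat r,\widehat P)$. Together with Lemma D.1, this shows that the $i$-th request gives

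$$|\log\hat\pi-\log\pi_\mu|\le\zeta,\qquad|\mu(\widehat P^{\hat\pi})^M-\Phi(\mu)|\le\zeta,$$

except with conditional probability $\delta/(4i^2)$. The error of soft value iteration decreases geometrically and is absorbed in these bounds. All requests are thus accurate with probability at least $1-\delta/2$.

**Step 2: sample complexity.** By Markov's inequality and independence, some copy has $X\le2\mathbb EX$ with probability at least $1-\delta/2$. On both events, Theorem 4.1 bounds the total number of requests by $I\le C\mathcal N\alpha_*^{-2}\log(2/\delta)$. Each request costs at most $C\alpha_*^{-4}\log(8I^2/\delta)$ interactions. This gives the stated bound.

**Step 3: exploitability.** Put $\bar P=P_{\hat\mu}^{\pi_{\hat\mu}}$, and let $\bar\lambda$ be its stationary law. For any law $\lambda'$ and any $l\ge1$, telescoping over $t_{\rm mix}$ blocks of $l$ steps and using A-2 gives

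$$\|\lambda'-\bar\lambda\|_1\le t_{\rm mix}\|\lambda'-\lambda'\bar P^l\|_1+\tfrac12\|\lambda'-\bar\lambda\|_1.$$

Apply this to $\hat\mu$ with $l=M$, where the residual is at most $4n\alpha_*$. Apply it also to $\lambda=\lambda_{\hat\pi,\hat\mu}$ with $l=1$, where the residual is at most $e^\zeta-1\le2\zeta$. We obtain $\|\hat\mu-\lambda\|_1\le C\alpha_*$.

Proposition 3.1 now gives $|\log\hat\pi-\log\pi_\lambda|\le C\alpha_*$. At each state, apply Hoeffding's lemma to $\log(\pi_\lambda/\hat\pi)$ under $\hat\pi$:

$$0=\log\mathbb E_{\hat\pi}[\pi_\lambda/\hat\pi]\le-{\rm KL}(\hat\pi\|\pi_\lambda)+(C\alpha_*)^2/2.$$

By (7), $\phi(\hat\pi,\hat\mu)\le C\alpha_*^2$. The constants in this step do not depend on $\alpha_*$, so a large enough $C_0$ completes the proof. ∎

## C. Lower bound

### C.1. From maps to games

Let $\nu$ be uniform, put $\kappa=1/(4n(n+1))$, and use the coordinate $\xi=(x-\nu)/\kappa$.

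**Lemma C.1.** *Let $F$ be a $C^2$ map from $(D-\nu)/\kappa$ to $[-1,1]^n$. There is a game with $\mathcal A=\mathcal S$, $\eta=1/2$ and $t_{\rm mix}=1$ such that $\Phi(x)=\nu+\kappa F(\xi)$ for all $\gamma$ and $M$. Its transitions depend on neither $\mu$ nor $F$, and $L$ is polynomial in $n$ and the $C^2$ norm of $F$. Moreover,*

$$\phi(\pi,\mu)\ge\|\lambda_{\pi,\mu}-\Phi(\lambda_{\pi,\mu})\|_1^2.$$

*Proof.* Let $q_\mu$ be the law with coordinates $\nu+2\kappa F(\xi)$. Then $(n+1)q_\mu(a)\in[1/2,3/2]$ for all $a$. Define

$$P(\cdot|s,a)=\tfrac12(\nu+\delta_a),\qquad r(s,a,\mu)=\tfrac12\log\big(2(n+1)q_\mu(a)\big)\in[0,1].$$

Neither depends on $s$, so $\pi_\mu(\cdot|s)=q_\mu$ and $\Phi(\mu)=(\nu+q_\mu)/2$.

For any $\pi$, the stationary law is $\lambda=(\nu+\bar\pi)/2$, where $\bar\pi=\sum_s\lambda(s)\pi(\cdot|s)$. By (7), convexity and Pinsker's inequality,

$$\phi\ge\tfrac12{\rm KL}(\bar\pi\|q_\lambda)\ge\tfrac14\|\bar\pi-q_\lambda\|_1^2=\|\lambda-\Phi(\lambda)\|_1^2.\qquad∎$$

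In such a game, (2) becomes

$$\xi=(1-\alpha)F(\xi)+E,\tag{8}$$

with $E=\alpha(g+Gx)/\kappa$.

### C.2. The construction

Write $\xi=(u,z,v)\in\mathbb R\times\mathbb C^k\times\mathbb R^k$, so that $n=3k+1$, and put $z_0=e^{{\rm i}u}$. The variables $z_j$ double the angle $u$ repeatedly. They act as a clock of resolution $2^{-k}$, which selects a point on a hidden path for $v$.

Let $|\xi|_*$ be the largest modulus of a real or complex entry, so $|\xi|\le|\xi|_*\le\sqrt2|\xi|$. Put $b=1/200$ and $d=10^{-4}/k$.

A *ramp* on an interval is an affine rescaling of one fixed smooth nondecreasing function. It equals $0$ to the left of the interval and $1$ to its right. We use the following ramps.

| Ramp | Interval |
|---|---|
| $\chi$ | $[1/4,1/2]$ |
| $\chi_1$ | $[4b,5b]$ |
| $\chi_2$ | $[5b,6b]$ |
| $\omega$ | $[1-3b,1-2b]$ |
| $\omega_j$ for $1\le j\le k$ | $[0.8+\frac{j-1}{10k},\,0.8+\frac j{10k}]$ |

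For $0\le i\le2^{k+4}$, put $\tau_i=2^{-k}i/8$ and

$$\psi_i=\prod_{j=0}^k\big(1-\chi(|z_j-e^{{\rm i}2^j\tau_i}|)\big),\qquad\Psi=\sum_i\psi_i.$$

Call $i$ *active* at a point if $\psi_i>0$ there. If the supports of $\psi_i$ and $\psi_{i'}$ meet, then $2^j(\tau_i-\tau_{i'})$ is within $\pi/3$ of $2\pi\mathbb Z$ for every $j\le k$. Since $|\tau_i-\tau_{i'}|\le2$, induction on $j$ gives $2^k|\tau_i-\tau_{i'}|\le\pi/3$. Hence $|i-i'|\le8$.

Let $c_i=0$ if $\tau_i\le1-b$. The other $c_i\in[-1,1]^k$ are the parameters of the family. Where $\Psi>0$, put $c=\sum_i\psi_ic_i/\Psi$ and

$$\theta_a=\chi(\Psi)\prod_{l=1}^k\big(1-\chi_a(|(v-c)_l|)\big),\qquad a=1,2.$$

Every expression with a factor $\chi(\Psi)$ is extended by zero. Note that $\theta_1\le\theta_2$. Define

$$F_u=1-\omega(u)(1-\theta_1),\qquad F_{z_j}=\omega_j(u)\,\chi(|z_{j-1}|)\frac{z_{j-1}^2}{|z_{j-1}|^2},\qquad F_v=\omega(u)\,\theta_2\,c,$$

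with $F_{z_j}=0$ at $z_{j-1}=0$.

At most nine supports contain any point, and we divide by $\Psi$ only where $\Psi\ge1/4$. So $F$ is smooth, takes values in $[-1,1]^n$, and has $C^2$ norm ${\rm poly}(k)$. Lemma C.1 turns it into a game with $L\le{\rm poly}(k)$.

Consider a solution of (8) for some vector $E$ with $|E|_*\le d$. Suppose that $\alpha\le1/5$ and $\omega_1(u)=\dots=\omega_J(u)=1$. By induction on $j\le J$, we have $\big||z_j|-(1-\alpha)\big|\le d$ for $j\ge1$, and $z_j$ has argument $t_j$, where

$$t_0=u,\qquad t_j=2t_{j-1}+\arg\big(1-\alpha+E_je^{-2{\rm i}t_{j-1}}\big).\tag{9}$$

The last term has absolute value at most $2d$.

**Lemma C.2.** *Suppose that (8) holds with $\alpha\in[0,1]$ and $|E|_*\le d$. Then $F_u(\xi)=1$. If $u>1-3b$, then also $\theta_1=\theta_2=1$, and every active $i$ satisfies $|\tau_i-u|\le b/4$.*

*Proof.* If $u\le1-3b$, then $\omega(u)=0$ and $F_u=1$. Suppose that $u>1-3b$. Then $\alpha\le3b+d$, and (9) applies with $J=k$.

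Put $\tau=2^{-k}t_k$. Summing a geometric series gives $|t_j-2^j\tau|\le2d$ for all $j$. For the $\tau_i$ nearest to $\tau$,

$$|z_j-e^{{\rm i}2^j\tau_i}|\le\alpha+3d+1/16\le1/4.$$

Thus $\psi_i=1$ and $\chi(\Psi)=1$. Every active $i'$ has $|\tau_{i'}-u|\le2d+2^{1-k}\le b/4$.

If $\omega(u)<1$, then $u<1-2b$. So $c=0$ and $v=E_v$, which gives $\theta_1=1$.

If $\omega(u)=1$, then $u=(1-\alpha)\theta_1+E_u$ forces $\theta_1>0$, and hence $\theta_2=1$. Then $|v-c|=|E_v-\alpha c|\le3b+2d\le4b$, so again $\theta_1=1$. ∎

### C.3. Proof of Theorem 6.1

For $Q\in\mathcal Q_{2\rho}$ we have $|E|_*\le6\rho/\kappa$, which is at most $d$ when $c_0$ is large. By Lemma C.2, every solution of (2) satisfies

$$u=1-\alpha+E_u,\qquad z_j=(1-\alpha)F_{z_j}+E_j,\qquad v=(1-\alpha)\,\omega(u)\chi(\Psi)\,c+E_v.\tag{10}$$

**Part 1.** If $G=0$, then $E$ is constant, and (10) determines $u,z_1,\dots,z_k,v$ in turn. A solution exists by Brouwer's theorem. The case $\alpha=0$ is the original game.

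**Part 2.** Fix $\alpha$ and $Q\in\mathcal Q_{2\rho}$. All solutions have $u\in[1-\alpha-d,1-\alpha+d]$. Let $J$ be the largest index such that $\omega_J\equiv1$ on this interval, with $J=0$ if there is none. Then $\omega_j\equiv0$ on the interval for $j\ge J+3$. If $J\ge1$, then $\alpha\le1/5$ and (9) applies. In every case $|t_J|\le2^{k+1}$.

Let $\Delta$ denote differences between two solutions. From (9),

$$|\Delta t_j-2\Delta t_{j-1}|\le2|\Delta E|_*+4d|\Delta t_{j-1}|.$$

Hence $|\Delta t_{j-1}|\le\frac23(|\Delta t_j|+2|\Delta E|_*)$. Backward induction gives

$$|\Delta t_j|\le|\Delta t_J|+4|\Delta E|_*\qquad(j\le J).$$

This controls $u=t_0$ and $z_j=(1-\alpha)e^{2{\rm i}t_{j-1}}+E_j$ for $1\le j\le J$. We have $z_j=E_j$ for $j\ge J+3$. The remaining variables $z_{J+1},z_{J+2},v$ come from at most three applications of ${\rm poly}(k)$-Lipschitz maps in (10). Therefore

$$|\Delta\xi|_*\le B\,(|\Delta t_J|+|\Delta E|_*),\qquad B\le{\rm poly}(k).$$

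Now $|\Delta E|_*\le3n\rho|\Delta\xi|_*$. For large $c_0$ we obtain $|\Delta x|\le|\Delta\xi|_*\le2B|\Delta t_J|$. A $\varrho$-separated set of solutions thus has at most $1+2^{k+3}B/\varrho$ elements. Proposition 3.2 gives the claim.

**Part 3.** Draw the free $c_i$ independently and uniformly from $[-1,1]^k$. Give the algorithm an exact oracle for $F$. One query to it simulates any interaction. Append a last query at the stationary law of the output policy, which can be computed without $F$. There are $T\le2^k/500$ queries in all.

Let $i_0$ be the largest index with $\tau_{i_0}\le1-b$. Call the $t$-th query *ahead* if some index active at it exceeds $i_0+9t$.

Suppose that the output has $\phi\le\kappa^2d^2/2$. By Lemma C.1, the last query satisfies (8) with $\alpha=0$ and $|E|_*\le d$. By Lemma C.2, it has $u\ge1-d$ and $\theta_2=1$, and its active indices satisfy $\tau_i\ge1-b/2$. These indices are at least $i_0+2^k/50>i_0+9T$. Success therefore requires a query that is ahead and has $\theta_2>0$.

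Consider a modified oracle that answers queries that are ahead as though $\theta_1=\theta_2=0$. The true and modified runs make the same queries, up to and including the first one that is ahead with $\theta_2>0$.

In the modified run, the $t$-th query depends only on the algorithm's randomness and on the $c_i$ with $i\le i_0+9(t-1)$. If it is ahead, all its active indices are larger than this, so their $c_i$ are independent of it. One of them has weight at least $1/9$ in $c$. Conditioning on the others,

$$\mathbb P(\theta_2>0)\le\mathbb P(|v-c|\le6b)\le(54b)^k\le2^{-k}.$$

The success probability is thus at most $T2^{-k}\le1/500$ on average over the family, and hence for some member. Finally, $k^{-c_0}\le\kappa^2d^2/2$ for large $c_0$. ∎

## D. Technical lemmata

### D.1. Regularity of the best response

Give the convex set of MDP parameters $\vartheta=(r,P)$ the norm $\max_{s,a}\max\{|r(s,a)|,\|P(\cdot|s,a)\|_1\}$.

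**Lemma D.1.** *The maps $\vartheta\mapsto\log\pi_\vartheta$ and $\vartheta\mapsto(P^{\pi_\vartheta})^M$ are smooth, with first and second derivatives bounded by $C$.*

*Proof.* The soft Bellman equations are

$$q=r+\gamma PV,\qquad V(s)=\eta\log\sum_ae^{q(s,a)/\eta},\qquad\eta\log\pi=q-V.$$

Since $I-\gamma P^\pi$ is invertible, the implicit function theorem shows that $V$ is smooth. Differentiate along a direction of norm one:

$$q'=r'+\gamma P'V+\gamma PV',\qquad V'=\mathbb E_\pi q',$$

$$q''=2\gamma P'V'+\gamma PV'',\qquad V''=\mathbb E_\pi q''+{\rm Var}_\pi(q')/\eta.$$

We have $|V|\le B_0:=(1+\log|\mathcal A|)/(1-\gamma)$. It follows that

$$|q'|,|V'|\le B_1:=\frac{1+B_0}{1-\gamma},\qquad|q''|,|V''|\le\frac{2B_1+B_1^2/\eta}{1-\gamma}.$$

This bounds the derivatives of $\log\pi$, and hence those of $\pi$ and $P^\pi$. Stochastic matrices have row-sum norm one, so taking the $M$-th power costs a factor polynomial in $M$. ∎

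Proposition 3.1 follows from Lemma D.1, A-1 and the chain rule.

### D.2. Proof of Proposition 3.2

We use the notation of Appendix A.1. Put

$$I=\Big\lceil n\log_2\frac{3\Lambda}{\rho\alpha_*}\Big\rceil,\qquad t=\frac\rho{pI},\qquad\varrho=\frac{t\alpha_*}{2n^2\Lambda}.$$

Call $(x,G)$ *good* if $|\det A|>\frac t{2n^2}\mathsf m_1(A)$. By Cramer's rule, $A^{-1}$ then has norm at most $2n^2/t$. If $x$ is a good solution and $y\ne x$ is another solution, (5) gives

$$|y-x|\le\frac{2n^2\Lambda}{t\alpha}|y-x|^2,$$

so $|y-x|\ge\varrho$. Each restarted game therefore has at most $K$ good solutions.

Split the integral (6) into its good part and the rest. Apply the area formula to the first and Lemma A.1 with $k=1$ to the second:

$$Z(\sigma)\le K(2\sigma)^p+\tfrac12Z(\sigma+t).$$

Iterate $I$ times from $\sigma=\rho$. Throughout, $\sigma\le\rho(1+1/p)\le2\rho$, so $(2\sigma)^p\le e(2\rho)^p$. By (5), $|\det A|\le(3\Lambda/\alpha)^n$. The remainder $2^{-I}Z(\rho+It)$ is thus at most $e(2\rho)^p$. We conclude that $\mathcal N\le e(2K+1)\le9K$. ∎

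### D.3. Discussion of monotonicity

**Proof of Proposition 3.3.** Let $x,x'$ solve (2) for the same $\alpha\ge\alpha_*$ and $Q\in\mathcal Q_{2\rho}$. Put $v=x-x'$ and $t=(1-\alpha)/\alpha$. Then

$$v+t(R(x)-R(x'))=Gv,\qquad|Gv|\le c|v|/2.$$

If $k=0$, condition (3) gives $v=0$.

In general, let $v_\perp$ be the orthogonal projection of $v$ on $(\ker W)^\perp$. Suppose first that $|v_\perp|\le\alpha_*\nu_{\min}/(2n)$. Then $x'+v_\perp\in D$, and (3) applies to $x$ and $x'+v_\perp$:

$$c(|v|-|v_\perp|)\le\tfrac c2|v|+(1+2\Lambda t)|v_\perp|.$$

This gives $|v|\le4\Lambda|v_\perp|/(c\alpha_*)$. In the other case we use $|v|\le1$. In both cases,

$$|v|\le B|v_\perp|,\qquad B=\frac{4n\Lambda}{c\,\alpha_*\nu_{\min}}.$$

A $\varrho$-separated set of solutions thus projects injectively to a $(\varrho/B)$-separated subset of a Euclidean unit ball of dimension at most $k$. It has at most $(1+2B/\varrho)^k$ elements. Since $c,\nu_{\min}\ge\rho$, Proposition 3.2 concludes the proof. ∎

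We now check the examples of Section 3. Write $v=\mu-\mu'$ and $y=(1+t)v-t\Delta\Phi$, where $\Delta\Phi=\Phi(\mu)-\Phi(\mu')$. Each argument concerns a single pair, so it also applies when only pairs with $Wx=Wx'$ are considered.

**Monotone and nonexpansive operators.** Under (1) with $C_{\rm op}\le1$, we have $\langle y,v\rangle\ge\|v\|_2^2$, so $\|y\|_2\ge\|v\|_2$. If $\|\Delta\Phi\|_1\le\|v\|_1$, then $\|y\|_1\ge\|v\|_1$. Both give (3) with $c=1/(2n)$, and every admissible $\rho$ satisfies $\rho\le c/(4n)$. The second case includes all games whose data depend on the population only through $Wx$.

**Lasry–Lions monotonicity.** In the formulation of Geist et al. (2022), transitions do not depend on $\mu$, and $\Phi(\mu)$ is the discounted occupation measure of $\pi_\mu$ started from $\nu$. Theorem 4.1 applies to this map too. Let $r=r_0(s,a)+b(\mu)(s)$, and suppose that $\langle\Delta b,v\rangle\le0$.

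The normalized optimal value is convex in $b$. Its gradient is the occupation measure, and its Hessian is at most $C$ by the proof of Lemma D.1. Hence $\|\Delta\Phi\|_2^2\le C\langle\Delta b,\Delta\Phi\rangle$, and

$$t\|\Delta\Phi\|_2^2\le-C\langle\Delta b,y\rangle\le C\|v\|_2\|y\|_2.$$

If $v\neq0$ and $\|y\|_2\le\|v\|_2/2$, then $t\|\Delta\Phi\|_2\ge(t+\frac12)\|v\|_2$, so the left side is at least $2\|v\|_2^2$. Thus (3) holds with $1/c$ polynomial in the model parameters and independent of $\rho$.

**An unstable equilibrium.** Apply Lemma C.1 with $n=2$ and

$$F(\xi)=4\,(1+400^2\|\xi\|^2)^{-1/4}\,O\xi,$$

where $\|\cdot\|$ is the Euclidean norm of $\mathbb R^2$ and $O$ is the rotation by $\pi/3$. On the domain $\|\xi\|\le24$, so $|F|\le1$.

The derivative of $F$ is $OS$, with $S$ symmetric positive definite and of condition number at most $2$. Averaging along a segment preserves this form. Such an $S$ turns vectors by at most $\arcsin(1/3)<\pi/6$. So $\Delta F$ makes an angle between $\pi/6$ and $\pi/2$ with $\Delta\xi$. This gives (3) with $k=0$ and $c=1/4$, and hence $\mathcal N=1$.

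The only equilibrium is $\xi=0$. With exact best responses, the MF-TRPO update is $\xi\mapsto\xi+\beta(F(\xi)-\xi)$ for every $M$. It never maps a nonzero point to $0$, because $\xi$ and $F(\xi)$ are linearly independent. Near $0$ it increases $\|\xi\|$ for every $\beta>0$, because $\langle\xi,F(\xi)\rangle>\|\xi\|^2$ there. It therefore cannot converge to the equilibrium from any other starting point.
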